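# HØYLAND'S EFFICIENCY INEQUALITY FOR RANK ESTIMATES OF SHIFT WITH MONOTONE ODD SCORES

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Consider two independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ with

$$P(X_i\le x)=F(x),\qquad P(Y_k\le x)=F(x-\Delta), \tag{0.1}$$

where $N=m+n\to\infty$ and $m/N\to\lambda\in(0,1)$. The distribution $F$ need not be symmetric. By a *score function* we mean a nondecreasing function $J\not\equiv0$ on $(0,1)$ such that

$$J(1-u)=-J(u),\qquad \int [u(1-u)]^{1/2}\,dJ(u)<\infty. \tag{0.2}$$

The second condition, taken from Hoeffding [4], is slightly stronger than square integrability. It allows $J$ to be unbounded and to have jumps and flat pieces.

Each score function yields two estimates of $\Delta$. Let $R_k(t)$ be the rank of $Y_k-t$ among $X_1,\dots,X_m,Y_1-t,\dots,Y_n-t$, and let $R_i^+(t)$ be the rank of $|X_i-t|$ among $|X_1-t|,\dots,|X_m-t|$. Apart from the finitely many $t$ that produce ties, the statistics

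$$T_2(t)=\sum_k J\Big(\frac{R_k(t)}{N+1}\Big),\qquad T_1(t)=\sum_i \operatorname{sgn}(X_i-t)\,J\Big(\frac12+\frac{R_i^+(t)}{2m+2}\Big) \tag{0.3}$$

are nonincreasing in $t$. Hodges and Lehmann [3] associate with such a statistic the midpoint of $\sup\{t:T(t)>0\}$ and $\inf\{t:T(t)<0\}$. From $T_2$ this gives the two-sample estimate $\Delta^{**}$. From $T_1$ it gives a location estimate $\theta^*(X)$, and hence, as in Lehmann [8], the estimate $\Delta^*=\theta^*(Y)-\theta^*(X)$.

The two estimates have the same asymptotic variance when $F$ is symmetric. For the Wilcoxon score $J(u)=u-\frac12$, Høyland ([5], Theorem 3.2) proved that, whether or not the bounded density of $F$ is symmetric,

$$\operatorname{ARE}(\Delta^*,\Delta^{**})\le1, \tag{0.4}$$

with equality only under symmetry. Here ARE is the asymptotic variance of the second estimate divided by that of the first. His proof uses the linearity of $J$.

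We determine all score functions for which (0.4) holds throughout a regular class of distributions, namely those with a continuous positive density $f\le C[F(1-F)]^{1/2}$. By Theorem 3.1 they are exactly those of the following two types.

**(a)** The measure $dJ$ is concentrated on $\{\alpha,1-\alpha\}$ for some $0<\alpha\le\frac12$.

**(b)** $J$ has a positive log-convex derivative $j$, and

$$w=2-Jj'/j^2>0\quad\text{a.e.},\qquad \int_0^1 \frac{du}{w(u)}\le1. \tag{0.5}$$

For type (b), inequality (0.4) holds for every bounded density and is strict unless $F$ is symmetric. Høyland's theorem is the case $w\equiv2$.

No unbounded score belongs to either type. For normal scores we show that (0.4) fails even at log-concave densities arbitrarily close to the normal, although the efficiency never exceeds $4/3$ on the regular class (Theorem 4.1). For Winsorized Wilcoxon scores the efficiency is unbounded.

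Høyland also studied symmetric populations of unequal scale, and Ramachandramurty [9] continued that work. We do not treat that model. Bickel and Lehmann [1] compared one-sample rank estimates with the mean without assuming symmetry, and Scholz [10] proved a variance inequality between rank estimates and linear combinations of order statistics. We know of no earlier determination of the scores satisfying (0.4).

The limit theory in Section 2 is known in substance. See Chernoff and Savage [2] and [3] for two samples, and Hušková [7] for signed rank statistics. Huber ([6], Section 3.4) gives the influence function of $\theta^*$, as well as the device of ranking a sample together with its mirror image. We include a proof in order to cover all the scores (0.2) at once.

## 1. General remarks

**1.1. Definitions.** Let $\mathfrak B$ be the class of distributions with a bounded density. Let $\mathfrak R\subset\mathfrak B$ consist of those whose density is continuous and positive on the line and satisfies $f\le C[F(1-F)]^{1/2}$ for some $C$. By the Schwarz inequality, $\mathfrak R$ contains every positive density with finite Fisher information. The pair $(J,F)$ is called *regular* if $F\in\mathfrak R$, or if $F\in\mathfrak B$ and $J$ is Lipschitz.

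For functions on $(0,1)$, "even" and "odd" refer to reflection about $\frac12$. Unmarked integrals are over $(0,1)$ with respect to $du$, and $C$ denotes a constant that may change from line to line.

Given $\theta$, let $P$ and $\bar P$ be the distribution functions of $X-\theta$ and $\theta-X$, with densities $p$ and $\bar p$. Let $x_u$ solve $\frac12(P+\bar P)(x_u)=u$, and put

$$q(u)=\frac{p+\bar p}{2}(x_u),\qquad s(u)=\frac{p-\bar p}{p+\bar p}(x_u),\qquad D(u)=P(x_u)-u=\int_0^u s. \tag{1.1}$$

For $F\in\mathfrak B$, the functions $q>0$ and $s\in[-1,1]$ are defined almost everywhere. For $F\in\mathfrak R$ they are continuous, and $|s|<1$. The functions $q$ and $D$ are even, $s$ is odd, and $|D(u)|\le\min(u,1-u)$. Moreover, $D\equiv0$ exactly when $F$ is symmetric about $\theta$.

The value $D(u)$ is continuous in $\theta$ and tends to $\pm\min(u,1-u)$ as $\theta\to\pm\infty$. By dominated convergence there is a $\theta$ for which

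$$\int D\,dJ=-\int Js=0. \tag{1.2}$$

We fix such a $\theta$ and call it the *centre*. For the Wilcoxon score it is a median of $(X_1+X_2)/2$. With $G(u)=u+D(u)$, define

$$A^2=\int J^2,\qquad B_1=\int q(1-s^2)\,dJ,\qquad B_2=\int f(F^{-1}(u))\,dJ(u), \tag{1.3}$$

$$\sigma^2=\iint(1-s(u))(1-s(v))\,[G(u\wedge v)-G(u)G(v)]\,dJ(u)\,dJ(v). \tag{1.4}$$

For regular pairs these quantities are finite and $B_2>0$. For $F\in\mathfrak R$ we also have $B_1>0$ and $\sigma>0$. Note that $\sigma=\sigma(D)$ does not involve $q$, and that $\sigma(0)=A$. Since $G(1-G)\le4u(1-u)$,

$$\sigma(D)\le4\int[u(1-u)]^{1/2}dJ\qquad\text{for all }D. \tag{1.5}$$

**1.2. Three lemmas.** In this subsection $J$ is locally absolutely continuous, with derivative $j$.

**LEMMA 1.1.** *Let $S$ be any primitive of $js$. Then*

$$\sigma^2=A^2+Q(S)-\Big(\int S\Big)^2,\qquad\text{where}\quad Q(S)=\int S^2-2\int JSs. \tag{1.6}$$

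PROOF. The function $U=J-S$ has derivative $(1-s)j$. Hence (1.4) is the variance of $U$ under the density $G'=1+s$. Now $S$ is even, while $J$ and $s$ are odd. Together with (1.2) this gives $\int U(1+s)=-\int S$ and $\int U^2(1+s)=A^2+Q(S)$. All the integrals exist because $|S|\le|J|+C$. ∎

**LEMMA 1.2.** *Let $(J,F)$ be regular, and let $j$ be positive and log-convex. Then $B_1\le B_2$. If $J$ is Lipschitz, equality implies $D\equiv0$.*

PROOF. We have $B_2=\int j(F)f^2dx=\int q(1+s)^2j(u+D)\,du$. Averaging the integrand with its reflection gives

$$\begin{aligned}B_2&=\tfrac12\int q\,[(1+s)^2j(u+D)+(1-s)^2j(u-D)]\\ &\ge\int q(1-s^2)[j(u+D)j(u-D)]^{1/2}\ \ge\ B_1 .\end{aligned}$$

Equality requires $(1+s)j(u+D)^{1/2}=(1-s)j(u-D)^{1/2}$ a.e. In that case the Lipschitz function $u\mapsto\int_{u-D(u)}^{u+D(u)}j^{1/2}$ is constant. It vanishes at $u=0$, so $D\equiv0$. ∎

**LEMMA 1.3.** *Let $j$ be positive and log-convex, and suppose $w\ge0$ a.e. Then $J$ and $j$ are bounded. The function $r=J/j$ is Lipschitz on $[0,1]$, with $r'=w-1$, $r(\frac12)=0$ and $r(1)>0$. Condition (0.5) is equivalent to*

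$$\int_{1/2}^1\frac{(w-1)^2}{w}\le r(1). \tag{1.7}$$

PROOF. On $(\frac12,1)$ we have $(j/J^2)'=-wj^2/J^3\le0$, so $j\le CJ^2$ on $[\frac34,1)$. If $J$ were unbounded, then

$$1/J(u)=\int_u^1j/J^2\le C(1-u),$$

and $J$ would not be integrable. Thus $J$ and $j$ are bounded.

Being even and convex, $j$ is nondecreasing on $[\frac12,1)$. Hence $w\le2$ and $|r'|=|w-1|\le1$. Finally, $(w-1)^2/w=r'-1+1/w$, so the left side of (1.7) equals $r(1)-\frac12+\frac12\int_0^1 w^{-1}$. ∎

## 2. Asymptotic distributions of $\Delta^*$ and $\Delta^{**}$

**2.1. A representation for two pooled samples.** We treat two cases together:

(I) the samples $X_i$ and $Y_k-\Delta$, with distributions $P_1=P_2=F$;

(II) the samples $X_i-\theta$ and $\theta-X_i$, with distributions $P_1=P$ and $P_2=\bar P$.

Let $\nu$ be the pooled size, $\gamma_1,\gamma_2$ the sample fractions, $p_i$ the densities, and $\hat P_i$ the empirical distribution functions. In this section $x_u$ solves $\gamma_1P_1+\gamma_2P_2=u$. In neither case does it depend on $\nu$.

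Fix numbers $a_1,a_2$, and subtract $a_i\nu^{-1/2}$ from the $i$th sample. Let $\nu K(k/\nu)$ be the number of members of the first sample among the $k$ smallest pooled values, and interpolate $K$ linearly. Put

$$\xi_i(u)=\nu^{1/2}(\hat P_i-P_i)(x_u)+a_ip_i(x_u),\qquad \pi_i(u)=\frac{\gamma_ip_i}{\gamma_1p_1+\gamma_2p_2}(x_u).$$

**LEMMA 2.1.** *If $(J,F)$ is regular, then*

$$\nu^{1/2}[K(u)-\gamma_1P_1(x_u)]=\gamma_1\pi_2\xi_1-\gamma_2\pi_1\xi_2+\eta_\nu(u),\qquad E\int|\eta_\nu|\,dJ\to0. \tag{2.1}$$

PROOF. Let $L_i(x)=\gamma_i\hat P_i(x+a_i\nu^{-1/2})$. Almost surely $K(L_1+L_2)=L_1$, and $K$ has slopes $0$ and $1$. Therefore

$$|K(u)-L_1(x)|\le|u-L_1(x)-L_2(x)|\qquad\text{for all }u,x. \tag{2.2}$$

For $dJ$-almost every $u$, both $P_i$ are differentiable at $x_u$, with derivatives $p_i(x_u)$ not both zero. For such $u$, asymptotic equicontinuity of each empirical process gives, uniformly for bounded $c$,

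$$\nu^{1/2}[L_i(x_u+c\nu^{-1/2})-\gamma_iP_i(x_u)]=\gamma_i[\xi_i+cp_i(x_u)]+o_P(1).$$

Take $c=-(\gamma_1\xi_1+\gamma_2\xi_2)/(\gamma_1p_1+\gamma_2p_2)$, which is $O_P(1)$. At $x=x_u+c\nu^{-1/2}$ the right side of (2.2) is $o_P(\nu^{-1/2})$. It follows that $\eta_\nu(u)\to0$ in probability.

To dominate $\eta_\nu$, take $x=x_u$ in (2.2):

$$|K(u)-\gamma_1P_1(x_u)|\le2\sum_i|L_i(x_u)-\gamma_iP_i(x_u)|. \tag{2.3}$$

For bounded $f$ this gives $E\eta_\nu(u)^2\le C$, which suffices when $J$ is Lipschitz.

For $F\in\mathfrak R$, the functions $P_i^{1/2}$ and $(1-P_i)^{1/2}$ are Lipschitz. If $1/\nu\le u\le\frac12$, the shift therefore changes $P_i(x_u)$ by at most $C(u/\nu)^{1/2}$ and leaves it below $Cu$. So the right side of (2.3) has second moment at most $Cu/\nu$. If $u<1/\nu$, the left side of (2.3) is at most $u\le(u/\nu)^{1/2}$. Also $E\xi_i^2\le Cu$. The upper tail is handled in the same way, and we obtain $E\eta_\nu(u)^2\le Cu(1-u)$.

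In both situations $E|\eta_\nu(u)|\to0$ for $dJ$-almost every $u$, and dominated convergence completes the proof. ∎

**2.2. The efficiency.**

**THEOREM 2.1.** *Let $(J,F)$ be regular. Then $N^{1/2}(\Delta^{**}-\Delta)$ is asymptotically normal with mean zero and variance $A^2/[\lambda(1-\lambda)B_2^2]$. If $B_1>0$, then $N^{1/2}(\Delta^*-\Delta)$ is asymptotically normal with mean zero and variance $\sigma^2/[\lambda(1-\lambda)B_1^2]$.*

PROOF. The statistics $-T_2$ and $T_1$ are sums of scores over the first sample in cases (I) and (II), respectively. The score of pooled rank $k$ is the value of $J$ at a point of $[(k-1)/\nu,k/\nu]$ at distance at least $1/(\nu+2)$ from $0$ and $1$. Replace each score by the average of $J$ over its interval. By monotonicity the total error is at most

$$C\Big|J\Big(\frac1{\nu+2}\Big)\Big|+2\nu\int_0^{1/\nu}|J|,$$

which is $o(\nu^{1/2})$ because $J$ is monotone and square integrable. The modified sum equals

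$$\nu\int J\,dK=-\nu\int[K(u)-\gamma_1u]\,dJ.$$

In case (I), take $a_1=0$ and $a_2=a$. Since $\pi_i=\gamma_i$, Lemma 2.1 gives

$$N^{-1/2}T_2(\Delta+aN^{-1/2})=\lambda(1-\lambda)(Z_N-aB_2)+o_P(1),$$

where $Z_N=N^{1/2}\int(\hat P_1-\hat P_2)(x_u)\,dJ$. By the central limit theorem, $Z_N$ is asymptotically normal with mean zero and variance $A^2/[\lambda(1-\lambda)]$.

In case (II), take $a_1=-a_2=2^{1/2}a$. Here $\pi_1=(1+s)/2$, $\pi_2=(1-s)/2$, and $(\hat P_2-P_2)(x_u)=-(\hat P_1-P_1)(x_{1-u})$ almost surely. Using (1.2), we find

$$m^{-1/2}T_1(\theta+am^{-1/2})=-m^{1/2}\int(1-s)(\hat P_1-P_1)(x_u)\,dJ-aB_1+o_P(1).$$

The first term on the right is a normalized sum of independent, identically distributed variables with mean zero and variance $\sigma^2$.

An estimate is at most $t$ when its statistic is negative at $t$, and at least $t$ when the statistic is positive. This gives the limit law of $\Delta^{**}$. It also shows that $m^{1/2}(\theta^*(X)-\theta)$ is asymptotically normal with mean zero and variance $\sigma^2/B_1^2$. The same holds for the independent quantity $n^{1/2}(\theta^*(Y)-\theta-\Delta)$. ∎

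Accordingly, when $\sigma>0$ we write

$$e(J,F)=\operatorname{ARE}(\Delta^*,\Delta^{**})=\frac{A^2}{\sigma^2}\cdot\frac{B_1^2}{B_2^2}. \tag{2.4}$$

As in [5], the efficiency is taken to be zero if $B_1=0$. For $J(u)=u-\frac12$, formula (2.4) reduces to Theorem 3.2(i) of [5].

## 3. Robustness against asymmetry

**3.1. The scores for which $\operatorname{ARE}(\Delta^*,\Delta^{**})\le1$.**

**THEOREM 3.1.** *Let $J$ be a score function.*

(i) *The inequality $e(J,F)\le1$ holds for every $F\in\mathfrak R$ if and only if $J$ is of type* (a) *or of type* (b).

(ii) *If $J$ is of type* (a) *and $F\in\mathfrak R$, then*

$$e(J,F)=\frac{(1-s_\alpha^2)^2}{1+(1-2\alpha)s_\alpha^2},\qquad s_\alpha=\frac{f(F^{-1}(\alpha))-f(F^{-1}(1-\alpha))}{f(F^{-1}(\alpha))+f(F^{-1}(1-\alpha))}.$$

(iii) *If $J$ is of type* (b), *then $J$ is Lipschitz and $e(J,F)\le1$ for every $F\in\mathfrak B$. Equality holds if and only if $F$ is symmetric.*

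We first prove (ii) and (iii), which give the sufficiency in (i). Necessity is proved in Section 3.2.

PROOF OF (ii). By (1.2), $D(\alpha)=D(1-\alpha)=0$. Hence $\theta+x_\alpha$ and $\theta-x_\alpha$ are the $\alpha$- and $(1-\alpha)$-quantiles of $F$, and $s(\alpha)=s_\alpha$. Normalize $dJ$ to be the sum of unit masses at $\alpha$ and $1-\alpha$. Then

$$A^2=2\alpha,\qquad B_1=2q(\alpha)(1-s_\alpha^2),\qquad B_2=2q(\alpha),$$

$$\sigma^2=2\alpha(1-\alpha)(1+s_\alpha^2)+2\alpha^2(1-s_\alpha^2)=2\alpha[1+(1-2\alpha)s_\alpha^2].$$

Substitution in (2.4) gives the result. ∎

PROOF OF (iii). Lemma 1.3 applies. In Lemma 1.1 choose $S$ with $\int S=0$. Since $Js=rS'$, integration by parts in (1.2) and (1.6) gives

$$r(1)S(1)=\int_{1/2}^1(w-1)S,\qquad \tfrac12(\sigma^2-A^2)=\int_{1/2}^1wS^2-r(1)S(1)^2.$$

By the first identity, the Schwarz inequality and (1.7),

$$r(1)^2S(1)^2\le r(1)\int_{1/2}^1wS^2.$$

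Thus $\sigma\ge A$. Lemma 1.2 now shows that $e\le1$, and that equality implies $D\equiv0$.

Conversely, if $F$ is symmetric about some point, then $P-\bar P$ has constant sign, and so does $D$. Since $j>0$, (1.2) forces $D\equiv0$, and then $e=1$. ∎

**3.2. Necessity.** The proof rests on the fact that $q$ and $D$ can be prescribed independently. Call $D$ *admissible* if it is even, continuously differentiable and compactly supported in $(0,1)$, with $|D'|<1$ and $\int D\,dJ=0$. For such $D$ put $s=D'$. Let $dJ_\pm$ be the measure that assigns to a set the $dJ$-measure of its image under $u\mapsto u\pm D(u)$.

**LEMMA 3.1.** *Suppose $e(J,F)\le M<\infty$ for all $F\in\mathfrak R$. Then for every admissible $D$,*

$$2\kappa(1-s^2)\,dJ\le(1+s)\,dJ_++(1-s)\,dJ_-,\qquad \kappa=\frac{A}{M^{1/2}\sigma(D)}, \tag{3.1}$$

*as measures on $(0,1)$. The number $\kappa$ is bounded away from zero uniformly in $D$.*

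PROOF. Let $q_0\ge0$ be even, continuous and compactly supported, and let $q=q_0+\delta u(1-u)$ with $\delta>0$. Define

$$x_u=\int_{1/2}^u\frac{dv}{q(v)},\qquad F(x_u)=u+D(u). \tag{3.2}$$

Then $x_u$ ranges over the whole line and $f(x_u)=q(1+s)$, so $F\in\mathfrak R$. This $F$ has centre $0$, and its functions (1.1) are the prescribed ones.

Reflection about $\frac12$ carries $(1+s)\,dJ_+$ into $(1-s)\,dJ_-$. Hence

$$B_2=\int q(1+s)\,dJ_+=\tfrac12\int q\,[(1+s)\,dJ_++(1-s)\,dJ_-].$$

The hypothesis says that $\kappa B_1\le B_2$. Letting $\delta\to0$ proves (3.1) integrated against $q_0$. Both sides of (3.1) are invariant under reflection, so even test functions suffice. The last assertion follows from (1.5). ∎

PROOF OF NECESSITY IN THEOREM 3.1(i). Assume that (3.1) holds with $M=1$ and that $J$ is not of type (a).

*Step 1. $J$ is locally Lipschitz.* Let $u_0$ belong to the support of $dJ$. The support contains a point other than $u_0$ and $1-u_0$. We can therefore choose a smooth, even, compactly supported $D_0$ that equals $1$ on an open interval $I\ni u_0$ and has $\int D_0\,dJ=0$. For $0<t\le t_0$, with $t_0$ small, $tD_0$ is admissible. Then (3.1) gives

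$$2\kappa_t\,dJ(E)\le dJ(E+t)+dJ(E-t)\qquad\text{for Borel sets }E\subset I. \tag{3.3}$$

Integrate over $t\in(0,t_0)$. By Fubini's theorem and the lower bound on $\kappa_t$, $dJ(E)$ is at most a constant times the Lebesgue measure of $E$. So $J$ is Lipschitz near each support point, and it is constant near every other point.

*Step 2. $j=J'$ has a locally Lipschitz version.* Lemma 1.1 gives $\sigma^2(tD_0)\le A^2+Ct^2$, so $\kappa_t\ge1-Ct^2$. For smooth $\chi\ge0$ with compact support in $I$, (3.3) implies

$$\int j(u)\,[\chi(u+t)+\chi(u-t)-2\chi(u)]\,du\ge-Ct^2\int\chi.$$

Divide by $t^2$ and let $t\to0$. We get $j''\ge-C$ on $I$ in the sense of distributions, so $j+Cu^2/2$ agrees a.e. on $I$ with a convex function. This proves the claim.

With this version of $j$, (3.1) holds pointwise:

$$2\kappa(1-s^2)j(u)\le(1+s)^2j(u+D)+(1-s)^2j(u-D),\qquad 0<u<1. \tag{3.4}$$

*Step 3. $j$ is positive.* We first show that if an admissible $D$ equals a constant $t$ near $u$, then

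$$A^2j(u)^2\le\sigma^2(D)\,j(u+t)\,j(u-t). \tag{3.5}$$

By continuity we may assume $u\ne\frac12$. Given $s_0\in(-1,1)$, take a smooth compactly supported $\psi$ with $|\psi'|<1$ and $\psi'(0)=s_0$. Fix a smooth, even, compactly supported $D_1$ with $\int D_1\,dJ=1$, and put

$$D_\epsilon(v)=D(v)+\epsilon\psi\Big(\frac{v-u}\epsilon\Big)+\epsilon\psi\Big(\frac{1-v-u}\epsilon\Big)-c_\epsilon D_1(v). \tag{3.6}$$

Here $c_\epsilon=O(\epsilon^2)$ is chosen so that $\int D_\epsilon\,dJ=0$. For small $\epsilon$, $D_\epsilon$ is admissible. As $\epsilon\to0$, we have $D_\epsilon(u)\to t$ and $D_\epsilon'(u)\to s_0$. Also $\sigma(D_\epsilon)\to\sigma(D)$, by dominated convergence in (1.4). Thus (3.4) yields

$$\frac{2A}{\sigma(D)}\,j(u)\le\rho\,j(u+t)+\rho^{-1}j(u-t),\qquad \rho=\frac{1+s_0}{1-s_0}.$$

Taking the infimum over $\rho>0$ proves (3.5).

Now let $u_0$ be a support point of $dJ$. There are points $u$ arbitrarily near $u_0$ with $j(u)>0$. Applying (3.5) to $tD_0$ with $t=|u-u_0|$ shows that $j(u_0)>0$. The support is thus open as well as closed in $(0,1)$, and $j>0$ everywhere.

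*Step 4. $j$ is log-convex.* Fix $u$, and choose $D_1$ as above but vanishing near $u$. Take a smooth compactly supported $\psi$, symmetric about $0$ and equal to $1$ near $0$. Now let

$$D_0(v)=\psi\Big(\frac{v-u}\epsilon\Big)+\psi\Big(\frac{1-v-u}\epsilon\Big)-c_\epsilon D_1(v),$$

omitting the second term if $u=\frac12$. The constant $c_\epsilon=O(\epsilon)$ is chosen so that $\int D_0\,dJ=0$. Consider

$$S_0(v)=\int_0^vjD_0'=j(v)D_0(v)-\int_0^vj'D_0.$$

This function vanishes outside a fixed compact subset of $(0,1)$. It is bounded uniformly in $\epsilon$, and it is $O(\epsilon)$ outside a set of measure $O(\epsilon)$. Since $r=J/j$ is locally Lipschitz,

$$Q(S_0)=\int S_0^2-\int r\,(S_0^2)'=\int wS_0^2=O(\epsilon).$$

For all sufficiently small $t$, Lemma 1.1 and (3.5) applied to $tD_0$ give

$$\log j(u+t)+\log j(u-t)-2\log j(u)\ge-C\epsilon t^2,$$

with $C$ independent of $\epsilon$ and $t$. The continuous function $\log j$ therefore has a nonnegative lower symmetric second derivative at every point, and so it is convex.

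*Step 5. $w\ge0$.* At a point outside the support of an admissible $D$, (3.4) reduces to $\kappa\le1$. Hence $\sigma(D)\ge A$, and $Q(S)\ge0$ for every primitive $S$ of $jD'$.

Let $S$ be smooth on $[\frac12,1]$ and constant near both endpoints, with $\int_{1/2}^1rS'=0$. Extend it evenly. A small multiple of $D(u)=\int_0^uS'/j$ is admissible, and consequently

$$\int_{1/2}^1\big[S^2-r\,(S^2)'\big]\ge0. \tag{3.7}$$

When $S$ has compact support in $(\frac12,1)$, the left side equals $\int_{1/2}^1wS^2$. If $w$ were negative on a set of positive measure, this integral would be negative for two smooth functions with disjoint compact supports. Some nonzero linear combination of them would satisfy $\int_{1/2}^1 rS'=0$, contradicting (3.7). Thus $w\ge0$ a.e., and Lemma 1.3 applies.

*Step 6. Condition (0.5) holds.* In this step all integrals are over $(\frac12,1)$. Let $S_0$ be smooth with compact support in that interval. Let $\chi_\epsilon$ be smooth and nondecreasing, equal to $0$ below $1-\epsilon$ and to $1$ near $1$. Apply (3.7) to $S=S_0+b_\epsilon\chi_\epsilon$, where

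$$b_\epsilon=-\frac{\int rS_0'}{\int r\chi_\epsilon'}\ \longrightarrow\ \frac{\int(w-1)S_0}{r(1)}\qquad(\epsilon\to0).$$

The left side of (3.7) is $\int wS^2-r(1)b_\epsilon^2$. In the limit we obtain

$$\Big[\int(w-1)S_0\Big]^2\le r(1)\int wS_0^2.$$

Since $w$ is bounded, this extends to all square integrable $S_0$. The choice $S_0=(w-1)/(w+\delta)$, with $\delta>0$, gives $\int(w-1)^2/(w+\delta)\le r(1)$. Letting $\delta\downarrow0$ proves (1.7), so $J$ is of type (b). ∎

**COROLLARY 3.1.** (i) *If the score function $J$ is unbounded, then $e(J,F)>1$ for some $F\in\mathfrak R$.*

(ii) *If $J$ has a jump and is not of type* (a), *then $\sup_{F\in\mathfrak R}e(J,F)=\infty$.*

PROOF. Scores of both types are bounded, which gives (i). Step 1 uses only that $M$ is finite, which gives (ii). ∎

## 4. Particular scores

**4.1. Wilcoxon scores.** For $J(u)=u-\frac12$ we may take $S=D$ in Lemma 1.1. This gives $\sigma^2/A^2=1+24\int D^2$, an identity implicit in the proof of Lemma 2.1(iii) of [5]. Measure the asymmetry of $F$ by

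$$d=\sup_x|F(\theta+x)+F(\theta-x)-1|=2\max|D|.$$

Since $|D'|\le1$ and $D(0)=D(1)=0$, we have $\int D^2\ge d^3/12$. Lemma 1.2 then sharpens (0.4) to

$$\operatorname{ARE}(\Delta^*,\Delta^{**})\le\frac1{1+2d^3},\qquad F\in\mathfrak B. \tag{4.1}$$

**4.2. Other bounded scores.** Write $v=2u-1$.

EXAMPLE 4.2.1. For $J=\sinh kv$, the derivative is log-convex and $w=2-\tanh^2kv>1$. Thus (0.4) holds on $\mathfrak B$ for every $k>0$.

EXAMPLE 4.2.2. For $J=v+\beta v^3$ with $\beta\ge-\frac13$, the derivative is log-convex exactly when $0\le\beta\le\frac13$. In that range, with $x=\beta v^2$,

$$w=2-\frac{6x(1+x)}{(1+3x)^2}>1.$$

So (0.4) holds on $\mathfrak R$ if and only if $0\le\beta\le\frac13$.

EXAMPLE 4.2.3. For $J=\tan kv$ with $0<k<\pi/2$, the derivative is log-convex and $w=2\cos^2kv>0$. Here $\int w^{-1}=(\tan k)/(2k)$. So (0.4) holds on $\mathfrak R$ if and only if $\tan k\le2k$, that is, $k\le1.165\ldots$. The integral condition in (0.5) therefore does not follow from the others.

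EXAMPLE 4.2.4. The Winsorized Wilcoxon score has $j=1$ on $(\alpha,1-\alpha)$ and $j=0$ elsewhere, where $0<\alpha<\frac12$. Take an admissible $D$ equal to a small $t>0$ near $\alpha$, and take $u$ slightly above $\alpha$, so that $u-t<\alpha$. By (3.6) the slope at $u$ can be brought arbitrarily close to $-1$. If $e$ were bounded, (3.1) would give $2\kappa(1-s)\le1+s$ near $u$, which is impossible for such slopes. Hence $\sup_{F\in\mathfrak R}e(J,F)=\infty$, however small $\alpha$ is.

**4.3. Normal scores.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. By Corollary 3.1, (0.4) fails for $J=\Phi^{-1}$. The next theorem bounds the failure and shows that it occurs for very smooth distributions.

**THEOREM 4.1.** *Let $J=\Phi^{-1}$.*

(i) *For every $F\in\mathfrak R$, $e(J,F)\le4/3$.*

(ii) *There is a smooth compactly supported function $h$, with $h(-z)=-h(z)$, such that for all sufficiently small $\epsilon>0$ the density $\varphi(1+\epsilon h)$ is log-concave and gives $e(J,F)>1$.*

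PROOF. We use $z=\Phi^{-1}(u)$ as the variable. Primes denote $d/dz$, and $E$ denotes integration against $\varphi$. Then $S'=s$ and $S(-z)=S(z)$. After integration by parts, (1.2) and (1.6) become

$$E\,zS'=E(z^2-1)S=0,\qquad \sigma^2=1-E(z^2-2)S^2-(ES)^2. \tag{4.2}$$

(i) The function $1/j=\varphi\circ\Phi^{-1}$ is concave. So $j$ is log-convex, and $B_1\le B_2$ by Lemma 1.2. Choose $S$ with $ES=0$. Since $Ez^2s^2\le1$, the bound $\sigma^2\ge\frac34$ will follow from

$$Ez^2s^2-4E(z^2-2)S^2\ge0. \tag{4.3}$$

Let $c_k$ be the coefficients of $S$ in the orthonormal Hermite polynomials. They vanish for odd $k$, and $c_0=c_2=0$. Integration by parts shows that $zS'$ has coefficients $kc_k+d_k$, where $d_k=[(k+1)(k+2)]^{1/2}c_{k+2}$. Also $E(z^2-2)S^2=2E(S\cdot zS')-ES^2$. By Parseval's identity, the left side of (4.3) equals

$$\sum_{k\text{ even}}\big\{[(k-4)c_k+d_k]^2-12c_k^2\big\}. \tag{4.4}$$

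The terms $k=0,2,4$ add up to $30c_6^2$. For $k\ge6$, minimizing over $c_k$ gives

$$3kc_k^2+[(k-4)c_k+d_k]^2\ \ge\ \frac{3k(k+1)(k+2)}{k^2-5k+16}\,c_{k+2}^2\ \ge\ (3k+18)c_{k+2}^2,$$

where the last inequality reduces to $k^2+8k\ge48$. The $k$th term of (4.4) is therefore at least $(3k+18)c_{k+2}^2-(3k+12)c_k^2$. These bounds telescope, so the terms with $k\ge6$ sum to at least $-30c_6^2$. This proves (4.3), and hence (i).

(ii) Let $S$ be smooth, compactly supported and symmetric about $0$, with $E\,zS'=0$. Put

$$h=S',\qquad y(z)=\frac1{\varphi(z)}\int_{-\infty}^zh\varphi .$$

Then $y$ is smooth, compactly supported and symmetric. Moreover $h=y'-zy$, so $Eh^2=Ey'^2+Ey^2$.

For small $\epsilon$, the distribution $F=\Phi+\epsilon\varphi y$ belongs to $\mathfrak R$ and has centre $0$, with $q=\varphi$ and $s=\epsilon h$. Its density is log-concave, because $(\log f)''=-1+O(\epsilon)$. We have

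$$B_1=1-\epsilon^2Eh^2,\qquad \sigma^2\le1-\epsilon^2E(z^2-2)S^2.$$

Taylor's formula gives, uniformly in $z$,

$$\varphi\cdot j(\Phi+\epsilon\varphi y)=1+\epsilon zy+\epsilon^2(z^2+\tfrac12)y^2+O(\epsilon^3).$$

Multiply by $(1+\epsilon h)^2$ and take expectations. The linear term vanishes by symmetry, leaving

$$B_2=1+\epsilon^2E\big[(h+zy)^2+\tfrac12y^2\big]+O(\epsilon^3)=1+\epsilon^2\big(Eh^2-\tfrac12Ey^2\big)+O(\epsilon^3).$$

Since $E(2h-zS)^2=4Eh^2-E(z^2-2)S^2$, it follows from (2.4) that

$$\log e(J,F)\ge\epsilon^2\big[Ey^2-E(2h-zS)^2\big]+O(\epsilon^3). \tag{4.5}$$

It remains to make the bracket positive. Let $\mathcal G$ be spanned by two smooth nonzero functions with disjoint compact supports in $(0,\infty)$, dilated so much that $\int_0^\infty g'^2\le\frac18\int_0^\infty g^2$ for all $g\in\mathcal G$. Since $\mathcal G$ has dimension two, for each $\tau>0$ there is a $g\in\mathcal G$ with $\int_0^\infty g^2=1$ such that

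$$S(z)=e^{z^2/4}g(|z|-\tau)$$

satisfies $E\,zS'=0$. For $z>0$ we have $2h-zS=2e^{z^2/4}g'(z-\tau)$. Therefore

$$E(2h-zS)^2\le\tfrac12(2/\pi)^{1/2}.$$

On the other hand, integration by parts gives, for $z\ge\tau$,

$$e^{-z^2/4}y(z)=g(z-\tau)-\int_z^\infty g(x-\tau)\,x\,e^{(z^2-x^2)/4}\,dx.$$

The kernel $x\,e^{(z^2-x^2)/4}$ has mass $2$ on $(z,\infty)$, and its integral against $x-z$ is at most $4/z$. Hence $e^{-z^2/4}y(z)=-g(z-\tau)+O(1/\tau)$, uniformly over normalized $g\in\mathcal G$. Integrating over the support of $S$ gives

$$Ey^2\ge(2/\pi)^{1/2}\,[1-O(1/\tau)].$$

The bracket in (4.5) is thus positive when $\tau$ is large. ∎

For normal scores, then, $1<\sup_{F\in\mathfrak R}e(J,F)\le4/3$. We have not determined the exact value of this supremum.
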